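# ESTIMATION OF A DENSITY ON A HERMITE ELLIPSOID: WHEN INTEGRATED AND UNIFORM ERROR CAN BOTH BE MINIMAX

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown density $f$ on $\mathbb R^d$. For $d=1$, Schwartz [15] estimated $f$ by a truncated Hermite series. When $(x-d/dx)^rf$ is square integrable, he obtained two bounds for an estimate with about $n^{1/r}$ terms. Its mean integrated square error (MISE) is $O(n^{-(r-1)/r})$ if $r\ge2$, and its mean square error is $O(n^{-(r-2)/r})$, uniformly in $x$, if $r\ge3$. The best order for the MISE alone is now known to be $n^{-2r/(2r+1)}$. In this paper we determine how small such errors can be made *together*.

We assume that $f$ lies in a known Hermite ellipsoid of smoothness $r>d/2$ which has a density in its interior. Put $\alpha=1-d/(2r)$ and $\psi=(\log n/n)^{\alpha/2}$, and let $2\le p<\infty$ and $0\le u\le v$. We ask for an estimate which, asymptotically,

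- attains the minimax value of $E\int|\hat f-f|^p$, constant included;
- has root mean square error at most $u\psi$ at every point;
- has a largest error $\sup_x|\hat f(x)-f(x)|$ of root mean square at most $v\psi$.

It is shown that such an estimate exists if and only if

$$u\ge\Omega\,\min\Big\{1,\frac{pd}{4r+2d}\Big\}^{\alpha/2}\qquad\text{and}\qquad u+v\ge\Omega, \tag{1.1}$$

where $\Omega$ is the constant (2.5). It follows that one estimate can be asymptotically minimax in both $L_p$ and the uniform norm exactly when $p\le4^{-1/\alpha}(2+4r/d)$. For the MISE on Schwartz's classes, this is possible for every integer $r\ge3$ and impossible for $r=1,2$.

The upper bounds come from a band constructed from the empirical Hermite coefficients. Moving any preliminary estimate into the band produces the stated pointwise and uniform errors, and adds only a negligible amount to the integrated error. Thus the minimax $L_p$ constant is preserved without having to be evaluated. Applied to Schwartz's estimate, the method gives an explicit estimate on his classes, for every $r\ge1$, with MISE $O(n^{-2r/(2r+1)})$ and with $E\sup_x(\hat f-f)^2=O((\log n/n)^{(2r-1)/(2r)})$.

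Section 2 contains the notation and some lemmas. The construction and the lower bounds are given in Section 3. Section 4 relates the results and methods to earlier work.

**2. Preliminaries and notation.** For a multi-index $j$, let $\varphi_j(x)=\prod_i\varphi_{j_i}(x_i)$ be the product of normalized Hermite functions, and put $|j|=\sum j_i$. With $H=-\Delta+|x|^2$ we have $H\varphi_j=(2|j|+d)\varphi_j$. Write $a_j=\int f\varphi_j$ and $S_qf=\sum_{|j|\le q}a_j\varphi_j$. Let $\mathcal H_q$ be the span of the $\varphi_j$ with $|j|\le q$, and define

$$\hat a_j=\frac1n\sum_{i=1}^n\varphi_j(X_i),\qquad \hat f_q=\sum_{|j|\le q}\hat a_j\varphi_j .$$

Throughout, $r>d/2$ is a real number, the weights $w_j$ are positive, and $w_j/(2|j|)^r\to1$ as $|j|\to\infty$. The class considered is

$$\mathcal F=\Big\{f\text{ a probability density}:\ \|f\|_w^2=\sum_jw_ja_j^2\le L\Big\}. \tag{2.1}$$

We assume that some density has $\|f\|_w^2<L$. For $d=1$, integer $r$ and $w_j=2^r(j+1)\cdots(j+r)$, the identity $(x-d/dx)\varphi_j=(2j+2)^{1/2}\varphi_{j+1}$ gives $\|f\|_w=\|(x-d/dx)^rf\|_2$. This is the constant $c_3(r)$ of [15], and we call these cases Schwartz's classes. By Lemma 2 below, the members of $\mathcal F$ are uniformly bounded and have continuous versions, which we always use.

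An estimate is a jointly Borel function of the sample and $x$. Its errors are measured by

$$\begin{aligned}
I_p(\hat f)&=\sup_{f\in\mathcal F}E\int|\hat f-f|^p,\\
U(\hat f)^2&=\sup_{f\in\mathcal F}\ \sup_xE(\hat f(x)-f(x))^2,\\
V(\hat f)^2&=\sup_{f\in\mathcal F}E\sup_x(\hat f(x)-f(x))^2 .
\end{aligned}\tag{2.2}$$

Clearly $U\le V$. Let $R_{n,p}$ be the infimum of $I_p$ over all estimates. We use the abbreviations

$$\alpha=1-\frac d{2r},\qquad N=\Big(\frac n{\log n}\Big)^{1/(2r)},\qquad \psi^2=\Big(\frac{\log n}n\Big)^\alpha=N^{d-2r}=\frac{N^d\log n}n, \tag{2.3}$$

and the constants

$$\kappa=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2r}},\qquad A=\frac\kappa{\alpha^\alpha(1-\alpha)^{1-\alpha}}, \tag{2.4}$$

$$\Gamma=\sup_{f\in\mathcal F}\|f\|_\infty^\alpha\,(L-\|f\|_w^2)^{1-\alpha},\qquad \Omega=\{A\,\Gamma\,(d/r)^\alpha\}^{1/2}. \tag{2.5}$$

Note that $0<\Gamma<\infty$. The letters $C,c$ denote positive constants which may depend on the class and on parameters held fixed, but not on $n,q,x$ or $f$. Remainder terms are uniform in $f\in\mathcal F$.

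LEMMA 1. *For $q\ge1$ and all $x$,*

$$\sum_{|j|\le q}\varphi_j(x)^2\le Cq^{d/2},\qquad \sum_{|j|>q}\varphi_j(x)^2/w_j\le Cq^{d/2-r}. \tag{2.6}$$

*As $\tau\to\infty$,*

$$\sup_x\sum_j\varphi_j(x)^2/(w_j+\tau)\le(\kappa+o(1))\tau^{-\alpha}. \tag{2.7}$$

PROOF. Mehler's formula [16] gives, for $s>0$,

$$\sum_je^{-s(2|j|+d)}\varphi_j(x)^2=(2\pi\sinh2s)^{-d/2}e^{-|x|^2\tanh s}.$$

The choice $s=1/q$ proves the first bound in (2.6). Summation over dyadic blocks proves the second.

For (2.7), take any sequence of pairs $(\tau,x)$ with $\tau\to\infty$, and put $h=\tau^{-1/(2r)}$. Passing to a subsequence, suppose that $h^2|x|^2\to z\in[0,\infty]$. The measure with mass $h^d\varphi_j(x)^2$ at $h^2(2|j|+d)$ has Laplace transform tending to $(4\pi s)^{-d/2}e^{-zs}$. By the continuity theorem ([7], Section XIII.1), it converges vaguely to the image of $(2\pi)^{-d}d\omega$ under $\omega\mapsto z+|\omega|^2$. The limit is the zero measure if $z=\infty$. Now

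$$\tau^\alpha\sum_j\frac{\varphi_j(x)^2}{w_j+\tau}=h^d\sum_j\frac{\varphi_j(x)^2}{1+h^{2r}w_j}.$$

By (2.6), the terms with $h^2|j|>K$ contribute at most $CK^{d/2-r}$. On the remaining terms, $h^{2r}w_j-\{h^2(2|j|+d)\}^r\to0$ uniformly. Hence the sum tends to $(2\pi)^{-d}\int\{1+(z+|\omega|^2)^r\}^{-1}d\omega\le\kappa$. ∎

LEMMA 2. *For $q\ge1$ and $Q,Q'\in\mathcal H_q$,*

$$\begin{gathered}
\|Q\|_\infty+\|Q\|_1\le Cq^{d/4}\|Q\|_2,\qquad \|QQ'\|_\infty\le Cq^{d/4}\|QQ'\|_2,\\
\|\nabla Q\|_\infty\le Cq^{1/2}\|Q\|_\infty .
\end{gathered}\tag{2.8}$$

*If $\|f\|_w^2\le L$, then*

$$\|f-S_qf\|_2\le Cq^{-r/2},\qquad\|f-S_qf\|_\infty+\|f-S_qf\|_1\le Cq^{d/4-r/2}. \tag{2.9}$$

PROOF. The bound on $\|Q\|_\infty$ follows from (2.6). It also gives the bound on the product, because $(QQ')(x/\sqrt2)$ belongs to $\mathcal H_{2q}$.

By the three-term recurrence, multiplication by $x_i$ maps $\mathcal H_q$ into $\mathcal H_{q+1}$ with $L_2$ norm at most $(2q+2)^{1/2}$. Thus $\int(1+|x|^2/q)^dQ^2\le C\int Q^2$, and the Cauchy–Schwarz inequality bounds $\|Q\|_1$.

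For $d=1$, the last inequality in (2.8) is Milne's theorem [13]. For general $d$, apply it in each coordinate. The first bound in (2.9) is immediate, and the second follows from (2.8) by summation over dyadic blocks. ∎

The next bound retains the variance as a factor, which will allow us to integrate it over $\mathbb R^d$.

LEMMA 3. *Let $\xi$ be the mean of $n$ independent, identically distributed, centered variables bounded in absolute value by $B$. Suppose $\operatorname{Var}\xi\le\sigma^2$ and $0<\sigma\le\theta$, and put $\zeta=B\theta/(n\sigma^2)$. Then, for $p\ge2$,*

$$E(|\xi|-\theta)_+^p\le C_p\,\theta^{p-2}\operatorname{Var}(\xi)\exp\{-(2-e^\zeta)\theta^2/(2\sigma^2)\}.$$

PROOF. Let $\lambda=\theta/\sigma^2$. The inequality $e^y\le1+y+y^2e^{|y|}/2$, followed by convexity of the exponential, gives

$$E\cosh\lambda\xi-1\le\exp\{\tfrac12\lambda^2e^\zeta\operatorname{Var}\xi\}-1\le\sigma^{-2}\operatorname{Var}(\xi)\exp\{e^\zeta\theta^2/(2\sigma^2)\}.$$

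Since $\lambda\theta\ge1$, we have $(|y|-\theta)_+^p\le C_p\lambda^{-p}e^{-\lambda\theta}(\cosh\lambda y-1)$ for all $y$. Finally, $\lambda^{-p}\sigma^{-2}\le\theta^{p-2}$. ∎

For the lower bounds we need the norm of a narrow perturbation. Put $g_{h,y}(x)=g((x-y)/h)$ and $|g|_r=\|(-\Delta)^{r/2}g\|_2$.

LEMMA 4. (a) *If $g\in C_c^\infty$, then $h^{2r-d}\|g_{h,y}\|_w^2\to|g|_r^2$ as $h\to0$, uniformly for $y$ in a bounded set.*

(b) *There are $g\in C_c^\infty$ with $\int g=0$ for which $g(0)^2/(\|g\|_2^{2\alpha}|g|_r^{2-2\alpha})$ is arbitrarily close to $A$.*

PROOF. (a) The measure with mass $h^{-d}(\int g_{h,y}\varphi_j)^2$ at $h^2(2|j|+d)$ is the spectral measure, at $g$, of the operator $H_h=-\Delta_z+h^2|y+hz|^2$. By Duhamel's formula,

$$\|e^{-sH_h}g-e^{s\Delta}g\|_2\le\int_0^s\big\|h^2|y+hz|^2e^{s'\Delta}g\big\|_2\,ds'\to0 .$$

These measures therefore converge weakly to the spectral measure of $-\Delta$ at $g$. Each moment $\int gH_h^kg$ stays bounded, so the moments of order $r$ converge to $|g|_r^2$. It remains to note that, for every $\delta>0$, $|w_j-(2|j|+d)^r|\le\delta(2|j|+d)^r+C_\delta$.

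(b) Let $g_*$ have Fourier transform $(1+|\omega|^{2r})^{-1}$, so that $g_*(0)=\kappa$. Differentiating $(2\pi)^{-d}\int(\tau+|\omega|^{2r})^{-1}d\omega=\kappa\tau^{-\alpha}$ at $\tau=1$ gives $\|g_*\|_2^2=\alpha\kappa$, and hence $|g_*|_r^2=(1-\alpha)\kappa$. The ratio for $g_*$ is thus $A$.

The ratio is continuous in the Sobolev norm of order $r>d/2$. Approximate $g_*$ in this norm by some $g\in C_c^\infty$. Then subtract $(\int g)R^{-d}\chi(x/R)$, where $\chi\in C_c^\infty$ and $\int\chi=1$. The Sobolev norm of this correction tends to zero as $R\to\infty$. ∎

The two factors in $\Gamma$ compete, since a high peak uses up part of the radius $L$. The estimate must therefore learn both factors from the sample.

LEMMA 5. *Given $\varepsilon>0$, there are an integer $m$, a finite set $\mathcal G$ of positive pairs $(M,W)$ with $M^\alpha W^{1-\alpha}\le(1+\varepsilon)\Gamma$, and a statistic with values in $\mathcal G$ having the following property. For every $f\in\mathcal F$, except with probability at most $Ce^{-cn}$, its value satisfies*

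$$\|f\|_\infty\le M,\qquad\sum_{|j|>m}w_ja_j^2\le W. \tag{2.10}$$

A pair satisfying (2.10) will be called *valid* for $f$.

PROOF. Put $M_m(f)=\|S_mf\|_\infty$ and $W_m(f)=L-\|S_mf\|_w^2$. Let $\delta_m=Cm^{d/4-r/2}$ be the bound in (2.9). We claim that

$$\limsup_{m\to\infty}\ \sup_{f\in\mathcal F}\,(M_m(f)+4\delta_m)^\alpha(W_m(f)+4\delta_m)^{1-\alpha}\le\Gamma .$$

Any sequence $f_m\in\mathcal F$ has a subsequence whose coefficients converge. By (2.9) this subsequence converges uniformly and in $L_1$, so its limit $f$ belongs to $\mathcal F$. Along it, $M_m(f_m)\to\|f\|_\infty$ and $\limsup W_m(f_m)\le W_k(f)$ for each $k$. Since $W_k(f)\downarrow L-\|f\|_w^2$, the claim follows.

Fix $m$ for which the supremum is at most $(1+\varepsilon)\Gamma$. Estimate $M_m$ and $W_m$ by substituting $\hat a_j$ for $a_j$. By Hoeffding's inequality, both errors are at most $\delta_m$ except with probability $Ce^{-cn}$. Add $2\delta_m$ to each estimate and round up to a multiple of $\delta_m$. Outside the exceptional event, the resulting pair is valid and lies in

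$$[M_m+\delta_m,\,M_m+4\delta_m]\times[W_m+\delta_m,\,W_m+4\delta_m].$$

Let $\mathcal G$ consist of the grid points which lie in such a rectangle for some $f\in\mathcal F$. If the computed pair is not in $\mathcal G$, replace it by a fixed member. ∎

**3. Construction of the estimate and its exact rates of convergence.** We begin with linear estimates. Fix $K>0$, and let $0\le\lambda_j\le1$, with $\lambda_j=0$ for $|j|>KN^2$. Put

$$T=\sum\lambda_j\hat a_j\varphi_j,\qquad\xi=T-ET,\qquad\nu(x)^2=\sum\lambda_j^2\varphi_j(x)^2 .$$

By (2.6), $\xi(x)$ is a mean of centered variables bounded by $CN^d$. By Parseval's relation and (2.6),

$$\operatorname{Var}\xi(x)\le\frac{\|f\|_\infty\nu(x)^2}n\le\frac{C\psi^2}{\log n},\qquad\int\operatorname{Var}\xi(x)\,dx\le\frac{E\nu(X_1)^2}n\le\frac{C\psi^2}{\log n}. \tag{3.1}$$

For fixed positive $M,t,\varepsilon$, define a threshold $\theta$ and an excess $Y$ by

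$$s^2=\frac{td}r\,\frac{M\log n}n,\qquad\theta(x)=s\nu(x)+\varepsilon\psi,\qquad Y=(|\xi|-\theta)_+ . \tag{3.2}$$

Note that $\varepsilon\psi\le\theta\le C\psi$.

LEMMA 6. *If $\|f\|_\infty\le M$ and $p\ge2$, then $E\int Y^p\le\psi^pn^{-t(1-\alpha)+o(1)}$. If also $t>1$, then $E\sup_xY(x)^2=o(\psi^2)$.*

PROOF. Apply Lemma 3 with $\sigma^2=\theta(x)^2/\{2t(1-\alpha)\log n\}$, which is at least $M\nu(x)^2/n$. Here $\zeta\le CN^d\log n/(n\theta)\le C\psi\to0$. Integration in $x$ and (3.1) prove the first assertion.

We have $\nu(x)=\sup\{\sum\lambda_jc_j\varphi_j(x):\sum c_j^2\le1\}$. Hence, by (2.8), $\theta$ has Lipschitz constant at most $CN\psi$. Put $Z=\sup Y$ and let $\delta>0$. If $Z>\delta\psi$, then $\|\xi\|_\infty\le C_\delta Z$, and (2.8) shows that $Y$ has Lipschitz constant at most $C_\delta NZ$. In that case $Y\ge Z/2$ on a ball of radius $c_\delta/N$. Consequently

$$EZ^2\le\delta^2\psi^2+C_\delta N^dE\int Y^2\le\psi^2\{\delta^2+C_\delta n^{(1-t)(1-\alpha)+o(1)}\}.$$

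Since $\delta$ is arbitrary, the second assertion follows. ∎

Now fix numbers $t,u,v$ with

$$0\le t\le1,\qquad t^{\alpha/2}\Omega\le u\le v,\qquad u+v\ge\Omega, \tag{3.3}$$

and fix $0<\varepsilon<1$. For large $n$ we use four linear estimates $T_0,\dots,T_3$. The quantities $\xi_i,s_i,\theta_i,Y_i$ carry the corresponding subscript.

- By (2.9), choose $K$ so that $f^\circ=S_{KN^2}f$ satisfies $\|f^\circ-f\|_\infty\le\varepsilon\psi$ on $\mathcal F$. The long series is $T_3=\hat f_{KN^2}$.
- The short series is $T_0=\hat f_{K_0N^2}$. Its threshold is (3.2) with $2$ in place of $t$ and with $M=\sup_{\mathcal F}\|f\|_\infty$. By (2.6), choose $0<K_0<K$ so small that $\theta_0\le2\varepsilon\psi$.
- For a pair $(M,W)\in\mathcal G$ and $i=1,2$, use (3.2) with $t_1=t+\varepsilon$ and $t_2=1+\varepsilon$ in place of $t$. The estimate $T_i$ has the multipliers

$$\lambda_j=\frac{\tau_i}{w_j+\tau_i}\quad(|j|\le KN^2),\qquad\tau_i=\frac{\alpha W}{(1-\alpha)s_i^2}\asymp N^{2r}. \tag{3.4}$$

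For the moment the pair is fixed. Put $b_i=ET_i-f^\circ$, so that $b_i\in\mathcal H_{KN^2}$ and $b_3=0$. From (2.1) and (2.8),

$$\|b_i\|_2\le CN^{-r},\qquad\|b_i\|_\infty\le C\psi. \tag{3.5}$$

Suppose that the pair is valid and $i=1,2$. The terms of $b_i$ with $|j|\le m$ are $O(1/\tau_i)=o(\psi)$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}
|b_i|+\theta_i&\le\Big\{W\sum\frac{w_j\varphi_j^2}{(w_j+\tau_i)^2}\Big\}^{1/2}+\Big\{\tau_is_i^2\sum\frac{\tau_i\varphi_j^2}{(w_j+\tau_i)^2}\Big\}^{1/2}+(\varepsilon+o(1))\psi\\
&\le\Big\{(W+\tau_is_i^2)\sum\frac{\varphi_j^2}{w_j+\tau_i}\Big\}^{1/2}+(\varepsilon+o(1))\psi .
\end{aligned}$$

Now use (2.7) and

$$(W+\tau_is_i^2)\kappa\tau_i^{-\alpha}=AW^{1-\alpha}s_i^{2\alpha}\le(1+\varepsilon)t_i^\alpha\Omega^2\psi^2 .$$

It follows that there is a positive $\eta=\eta(\varepsilon)$, tending to zero with $\varepsilon$, such that for large $n$ and all $x$,

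$$|b_1|+\theta_1+8\varepsilon\psi\le(u+\eta)\psi,\qquad|b_2|+\theta_2+8\varepsilon\psi\le(\Omega+\eta)\psi . \tag{3.6}$$

For $i=1,2$, say that *test $i$ rejects at $x$* if $|T_i(x)-T_0(x)|>\theta_i(x)+6\varepsilon\psi$. Let $T^{[a]}(x)$ be the point of $[T_0(x)-a\psi,\,T_0(x)+a\psi]$ nearest to $T_3(x)$. By (3.5), choose a constant $c_0$ with $\|b_0\|_\infty+2\varepsilon\psi\le c_0\psi$ on $\mathcal F$. Define

$$\Sigma(x)=\begin{cases}
\{T^{[c_0]}(x)\}&\text{if test 2 rejects},\\
\{T^{[v+\eta]}(x)\}&\text{if test 1 rejects and test 2 does not},\\
\text{the segment from }T_0(x)\text{ to }T^{[v+\eta]}(x)&\text{if neither rejects}.
\end{cases}\tag{3.7}$$

The band $\mathcal B(x)$ is the closed interval of points within $5\varepsilon\psi$ of $\Sigma(x)$. Given any preliminary estimate $\tilde f$, select the pair $(M,W)$ by Lemma 5 and set

$$f^*(x)=\text{the point of }\mathcal B(x)\text{ nearest to }\tilde f(x). \tag{3.8}$$

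The estimate $\tilde f$ may be computed from the same sample. To state the effect of (3.8) on its integrated error, put

$$\gamma(p,t)=\frac{p\alpha}2+t(1-\alpha),\qquad
\rho_n(p,t)=\begin{cases}n^{-\gamma(p,t)},&t<1,\\(\log n/n)^{\gamma(p,1)},&t=1.\end{cases}\tag{3.9}$$

In particular $\rho_n(p,1)=\psi^pN^{-d}$.

THEOREM 1. *Let $\mathcal F$ be as in Section 2, with $r>d/2$, and let $t,u,v$ satisfy (3.3). There is a sequence $\varepsilon(n)\to0$ such that, for every preliminary estimate $\tilde f$, the estimate (3.8) satisfies*

$$U(f^*)\le(u+o(1))\psi,\qquad V(f^*)\le(v+o(1))\psi,$$

*and, for every $2\le p<\infty$, uniformly in $f\in\mathcal F$,*

$$E\int|f^*-f|^p\le E\int|\tilde f-f|^p+o(\rho_n(p,t)).$$

PROOF. Keep $\varepsilon$ fixed until the last step. For every pair, valid or not,

$$\sup_{y\in\mathcal B(x)}|y-f(x)|\le C\psi+Y_0(x). \tag{3.10}$$

Fix a valid pair. Call $x$ *flat* if $|b_i(x)|\le\varepsilon\psi$ for all $i$, and *quiet* if $|\xi_i(x)|\le\varepsilon\psi$ for all $i$. Only the second property is random. By (3.5), the points which are not flat form a set of measure at most $CN^{-d}$. By (3.1), a given point fails to be quiet with probability at most $C/\log n$. Furthermore, by (2.8),

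$$E\|\xi_ib_k\|_\infty^2\le CN^d\int b_k^2\operatorname{Var}\xi_i\le C\psi^4/\log n .$$

Markov's inequality then gives

$$P(\text{every }x\text{ is flat or quiet})\ge1-C/\log n . \tag{3.11}$$

*Quiet points.* Here $|T_3-f|\le2\varepsilon\psi$ and $|T_3-T_0|\le c_0\psi$. If test $i$ does not reject, then also

$$|T_3-T_0|\le|T_3-T_i|+\theta_i+6\varepsilon\psi\le|b_i|+\theta_i+8\varepsilon\psi .$$

Consider the three cases of (3.7), using (3.6). In the first, $\Sigma=\{T_3\}$. In the second, the point of $\Sigma$ is within $(\Omega-v)_+\psi\le u\psi$ of $T_3$. In the third, $\Sigma$ lies between $T_0$ and $T_3$, which differ by at most $(u+\eta)\psi$. Thus all of $\mathcal B(x)$ is within $(u+\eta+7\varepsilon)\psi$ of $f(x)$. If $v\ge\Omega$, then $T_3\in\Sigma$ in all three cases, and so $f(x)\in\mathcal B(x)$.

*Flat points.* If $Y_0\le\varepsilon\psi$, then $|\xi_0|\le3\varepsilon\psi$ and $|T_0-f|\le5\varepsilon\psi$. If also $Y_i\le\varepsilon\psi$, then

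$$|T_i-T_0|\le|b_i|+|b_0|+|\xi_i|+|\xi_0|\le\theta_i+6\varepsilon\psi,$$

so test $i$ does not reject. Therefore $Y_0,Y_2\le\varepsilon\psi$ implies that all of $\mathcal B(x)$ is within $(v+\eta+10\varepsilon)\psi$ of $f(x)$. If in addition $Y_1\le\varepsilon\psi$, then $T_0\in\Sigma$, and so $f(x)\in\mathcal B(x)$.

*Pointwise and uniform error.* Since $\mathcal G$ is finite, the probability bounds above hold simultaneously for all valid pairs. The selected pair is valid with probability tending to one. Hence, at each $x$, we have $|f^*(x)-f(x)|\le(u+\eta+7\varepsilon)\psi$ outside an event whose probability tends to zero uniformly in $x$ and $f$.

By Lemma 6, $\sup Y_0$ and $\sup Y_2$ are at most $\varepsilon\psi$ with probability tending to one. Together with (3.11) and $u\le v$, this shows that $\sup_x|f^*-f|\le(v+\eta+10\varepsilon)\psi$ with probability tending to one. By (3.10) and Lemma 6, the exceptional events contribute $o(\psi^2)$ to the mean squares. Thus

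$$U(f^*)\le(u+\eta+7\varepsilon+o(1))\psi,\qquad V(f^*)\le(v+\eta+10\varepsilon+o(1))\psi. \tag{3.12}$$

*Integrated error.* Let $e(x)$ be the distance from $f(x)$ to $\mathcal B(x)$. Projection onto an interval gives $|f^*-f|\le\max\{|\tilde f-f|,e\}$, so it suffices to bound $E\int e^p$.

Consider a valid pair. At a flat point, $e=0$ unless one of $Y_0,Y_1,Y_2$ exceeds $\varepsilon\psi$. By (3.10), $e\le C(Y_0+Y_1+Y_2)$ there. On the remaining set, of measure at most $CN^{-d}$, we have $e\le C\psi+Y_0$. Lemma 6 now gives

$$E\int e^p\le\psi^pn^{-(t+\varepsilon)(1-\alpha)+o(1)}+C\psi^pN^{-d}. \tag{3.13}$$

If $t<1$, this is $o(\rho_n(p,t))$. If $t=1$, then $v\ge\Omega$, so $e$ vanishes at quiet points. The last term of (3.13) then acquires a factor $C/\log n$, and the bound is again $o(\rho_n(p,t))$.

Sum these bounds over the valid pairs. For an arbitrary pair, $\Sigma$ lies between $T_0$ and $T_3$, so $e\le|T_0-f|+|T_3-f|$. By (2.6), $T_0$ and $T_3$ have $L_2$ norm at most $CN^{d/2}$ and supremum at most $CN^d$. The selection of an invalid pair therefore contributes at most $CN^{pd}e^{-cn}$. We conclude that $E\int e^p=o(\rho_n(p,t))$ for the selected pair.

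*Choice of $\varepsilon(n)$.* For $\varepsilon=1/k$, $k\ge2$, choose increasing integers $n_k$ such that the following hold for $n\ge n_k$. The $o(1)$ terms in (3.12) are at most $1/k$, and $E\int e^p\le\rho_n(p,t)/k$ for $p=2$ and $p=k$. By Hölder's inequality, the last bound then holds for all $p\in[2,k]$. Take $\varepsilon(n)=1/k$ for $n_k\le n<n_{k+1}$. None of these choices involves $\tilde f$. ∎

COMMENT. By (2.6) and (2.9), the MISE of $\hat f_q$ is at most $C(q^{-r}+q^{d/2}/n)$. Take $\tilde f=\hat f_q$ with $q=n^{2/(2r+d)}$, and take $t=d/(2r+d)$, so that $\gamma(2,t)=2r/(2r+d)$. Then $f^*$ is a function of finitely many $\hat a_j$. It has MISE $O(n^{-2r/(2r+d)})$ together with the bounds on $U$ and $V$ in the theorem.

To show that the conditions (3.3) cannot be relaxed, we construct a family of alternatives.

LEMMA 7. *Let $0<t\le1$ and $0<\delta<1$. There are $f_0\in\mathcal F$, a ball $D$, a function $g\in C_c^\infty$ with $\int g=0$, and numbers $a\asymp\psi$, $h\asymp1/N$, with the following properties for large $n$. Each $f_y=f_0+ag_{h,y}$, $y\in D$, belongs to $\mathcal F$, and*

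$$\Delta_n:=ag(0)\ge(1-\delta)t^{\alpha/2}\Omega\psi .$$

*Moreover, for some $t'<t$, the likelihood ratio $\Lambda_y=\prod_if_y(X_i)/f_0(X_i)$ satisfies*

$$\sup_{y\in D}P_y(\Lambda_y>n^{t'(1-\alpha)})\to0, \tag{3.14}$$

*where $P_y$ is the law of the sample under $f_y$.*

PROOF. By (2.5) and Lemma 4(b), choose $f_0\in\mathcal F$, positive numbers $M<\|f_0\|_\infty$, $W<L-\|f_0\|_w^2$ and $t''<t$, and $g$ with $g(0)>0$, such that

$$\frac{g(0)^2}{\|g\|_2^{2\alpha}|g|_r^{2-2\alpha}}\Big(\frac{t''dM}r\Big)^\alpha W^{1-\alpha}\ge(1-\delta)^2t^\alpha\Omega^2 .$$

Choose a closed ball $D$ with $f_0\ge M$ on a neighborhood of it. Determine $a$ and $h$ by

$$a^2h^d\|g\|_2^2=\frac{t''d}r\,\frac{M\log n}n,\qquad a^2h^{d-2r}|g|_r^2=W.$$

These equations give the orders of $a$ and $h$. Multiplying their powers $\alpha$ and $1-\alpha$ eliminates $h$ and gives the bound on $\Delta_n$.

Put $G=ag_{h,y}$. By Lemma 4(a), $\|G\|_w^2\to W$. For every $q$,

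$$|\langle f_0,G\rangle_w|\le C_q\|G\|_2+\|f_0-S_qf_0\|_w\|G\|_w,$$

so this inner product tends to zero uniformly in $y$. Also $\int G=0$ and $\|G\|_\infty\to0$. Hence $f_y\in\mathcal F$ for large $n$.

Finally, $\chi^2:=\int G^2/f_0\le2t''(1-\alpha)\log n/n$, and $G/f_0\to0$ uniformly on the support of $G$. Taylor expansion shows that, under $P_y$, $\log\Lambda_y$ has mean $(\frac12+o(1))n\chi^2$ and variance $O(n\chi^2)$. Chebyshev's inequality gives (3.14) for any $t'\in(t'',t)$. ∎

THEOREM 2. *Let $\mathcal F$ be as in Section 2, with $r>d/2$, and let $\hat f$ be any sequence of estimates.*

(a) *If $I_p(\hat f)\le n^{-\gamma(p,t)+o(1)}$ for some $p\ge2$ and $0<t\le1$, then $\liminf U(\hat f)/\psi\ge t^{\alpha/2}\Omega$.*

(b) *In every case, $\liminf\{U(\hat f)+V(\hat f)\}/\psi\ge\Omega$.*

PROOF. We use Lemma 7, writing $P_0$ and $E_0$ for sampling from the unperturbed density $f_0$.

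(a) Averaging over $D$ gives a point $y=y_n$ with $E_0|\hat f(y)-f_0(y)|^p\le n^{-\gamma(p,t)+o(1)}$. Let $\mathcal A$ be the event $|\hat f(y)-f_0(y)|>\delta\Delta_n$. Then $P_0(\mathcal A)\le n^{-t(1-\alpha)+o(1)}$, and (3.14) gives

$$P_y(\mathcal A)\le n^{t'(1-\alpha)}P_0(\mathcal A)+o(1)\to0 .$$

Outside $\mathcal A$ we have $|\hat f(y)-f_y(y)|\ge(1-\delta)\Delta_n$. Since $\delta$ is arbitrary, (a) follows.

(b) Take $t=1$. Choose $\ell\asymp N^d$ points $y_k\in D$ whose perturbations have disjoint supports. Write $\Lambda_k$ for their likelihood ratios, and put $Z_k=\Lambda_k1\{\Lambda_k\le n^{t'(1-\alpha)}\}$. By (3.14), $E_0Z_k\to1$ uniformly in $k$. Also $E_0Z_k^2\le n^{t'(1-\alpha)}$. For $k\ne l$, disjointness and $\int g=0$ give $E_0Z_kZ_l\le E_0\Lambda_k\Lambda_l=1$.

The average of the $Z_k$ therefore has variance at most $n^{t'(1-\alpha)}/\ell+o(1)\to0$. Since $E_0|\Lambda_k-Z_k|\to0$, the average of the $\Lambda_k$ tends to one in $L_1(P_0)$. In other words,

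$$\bar P=\ell^{-1}\sum_kP_{y_k}\quad\text{satisfies}\quad\|\bar P-P_0\|_{\rm TV}\to0 . \tag{3.15}$$

Let $Z=\min\{\sup_x|\hat f(x)-f_0(x)|,\Delta_n\}$. For each $k$,

$$\Delta_n\le Z+|\hat f(y_k)-f_{y_k}(y_k)| .$$

Take root mean squares, with $k$ uniformly distributed and the sample drawn from $P_{y_k}$. By (3.15),

$$\Delta_n\le\{E_0Z^2+o(\Delta_n^2)\}^{1/2}+U(\hat f)\le V(\hat f)+U(\hat f)+o(\psi).$$

Letting $\delta\to0$ proves (b). ∎

It remains to identify the value of $t$ which corresponds to the minimax integrated error. Put

$$t(p)=\min\{1,\ pd/(4r+2d)\},\qquad\beta=2r/(2r+d).$$

Direct calculation gives $\gamma(p,t(p))=\min\{p\beta/2,\gamma(p,1)\}$, and this equals $p\beta/2$ when $t(p)<1$.

LEMMA 8. *For $2\le p<\infty$ and large $n$,*

$$c\,\rho_n(p,t(p))\le R_{n,p}\le n^{-\gamma(p,t(p))+o(1)} .$$

PROOF. Every alternative in (3.15) is at the same $L_p$ distance $\delta_n\asymp\psi N^{-d/p}$ from $f_0$. Consider the event $\|\hat f-f_0\|_p<\delta_n/2$. Either its complement has $P_0$-probability at least $\frac12$, or it has $\bar P$-probability at least $\frac12-o(1)$. Thus $R_{n,p}\ge c\psi^pN^{-d}$, which is the lower bound when $t(p)=1$.

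For the other lower bound, keep $f_0,g,D$ and take $h=n^{-1/(2r+d)}$. Consider the perturbations $G=bh^r\sum_k\pm g_{h,y_k}$, with about $h^{-d}$ terms having disjoint supports in $D$. For an integer $l\ge r/2$, we have $\|G\|_2\le Cbh^r$ and $\|H^lG\|_2\le Cbh^{r-2l}$. Hölder's inequality for the coefficients gives $\|G\|_w\le Cb$. Hence $f_0+G\in\mathcal F$ for a small fixed $b$ and large $n$.

Densities differing in one sign have $\chi^2$ distance $O(1/n)$, so their sample laws have bounded $\chi^2$ distance. By Assouad's lemma ([18], Section 2.7), every procedure then misjudges, in expectation, a fixed proportion of the signs for some member of the family. This gives $\sup_fE\int_D(\hat f-f)^2\ge ch^{2r}$. Jensen's inequality yields $R_{n,p}\ge cn^{-p\beta/2}$.

For the upper bound, put $q_k=4^kn^{2/(2r+d)}$, and stop at the first index $k_n$ with $q_{k_n}\ge N^2$. Let $F_0=\hat f_{q_0}$ and $F_k=\hat f_{q_k}-\hat f_{q_{k-1}}$ for $k\ge1$. With $\vartheta_k=(q_k^{d/2}/n)^{1/2}\log n$, consider the estimate

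$$F_0+\sum_{k=1}^{k_n}\operatorname{sign}(F_k)(|F_k|-\vartheta_k)_+ .$$

Put $J_k=(|F_k-EF_k|-\vartheta_k)_+$. Lemma 3, with $B=Cq_k^{d/2}$ and $\sigma^2=Cq_k^{d/2}/n$, gives $E\int J_k^p\le Ce^{-c\log^2n}$.

For $k\ge1$, the $k$th summand differs from $EF_k$ by at most $\min\{|EF_k|,2\vartheta_k\}+J_k$. For $k=0$, the absolute difference is $\min\{|F_0-EF_0|,\vartheta_0\}+J_0$. In each case the $p$th power of the minimum has expected integral at most $C\vartheta_k^{p-2}q_k^{-r}$.

This last expression is geometric in $k$. Its end values are $n^{-p\beta/2+o(1)}$ and $n^{-\gamma(p,1)+o(1)}$. By (2.9), $\|f-S_{q_{k_n}}f\|_p^p\le C\psi^pN^{-d}$. Since $k_n=O(\log n)$, the upper bound follows. ∎

THEOREM 3. *Let $\mathcal F$ be as in Section 2, with $r>d/2$. Let $2\le p<\infty$ and $0\le u\le v$. There is a sequence of estimates with*

$$I_p(\hat f)/R_{n,p}\to1,\qquad\limsup U(\hat f)/\psi\le u,\qquad\limsup V(\hat f)/\psi\le v$$

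*if and only if $u\ge t(p)^{\alpha/2}\Omega$ and $u+v\ge\Omega$. These inequalities remain necessary when the first requirement is weakened to $I_p(\hat f)\le n^{o(1)}R_{n,p}$. Furthermore:*

(a) *The minimax uniform error satisfies $\inf_{\hat f}V(\hat f)\sim\frac12\Omega\psi$.*

(b) *Among sequences with $I_p(\hat f)\sim R_{n,p}$, the least value of $\limsup V(\hat f)/\psi$ is $\Omega\max\{\frac12,t(p)^{\alpha/2}\}$.*

(c) *A sequence which is asymptotically minimax for both $I_p$ and $V$ exists if and only if*

$$p\le4^{-1/\alpha}(2+4r/d).$$

PROOF. Necessity follows from Theorem 2 and the upper bound in Lemma 8. For sufficiency, take $\tilde f$ with $I_p(\tilde f)\le(1+1/n)R_{n,p}$ and apply Theorem 1 with $t=t(p)$. By the lower bound in Lemma 8, the added error is $o(R_{n,p})$.

The lower bound in (a) follows from Theorem 2(b) and $U\le V$. The upper bound is Theorem 1 with $t=0$ and $u=v=\Omega/2$. Since $U\le V$, statement (b) is the case $u=v$ of the first assertion. Comparison of (a) and (b) gives the condition $t(p)^\alpha\le\frac14$, which is (c). ∎

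COMMENT. For the MISE, condition (c) reads $(1+2r/d)^{1-d/(2r)}\ge4$. The left side increases with $r/d$ and equals $4$ at $r/d\approx2.39$. On Schwartz's classes, insisting on minimax MISE multiplies the least attainable $V$ by $2\cdot3^{-1/4}\approx1.52$ when $r=1$, and by $2\cdot5^{-3/8}\approx1.09$ when $r=2$. It costs nothing when $r\ge3$. Insisting on minimax $L_p$ error with $p\ge2+4r/d$ always costs the factor $2$.

**4. Discussion.** The bounds of Schwartz [15] were sharpened by Walter [19], Greblicki and Pawlak [8] and Liebscher [12]. On one-dimensional Hermite ellipsoids, the truncated series attains MISE $O(n^{-2r/(2r+1)})$; see Belomestny, Comte and Genon-Catalot [1]. A matching lower bound for large $L$, together with adaptive procedures, can be found in Brenner Miguel and Johannes [2]. With the truncation that is best for the MISE, (2.6) and (2.9) bound the pointwise mean square error by $O(n^{-(2r-1)/(2r+1)})$. Theorem 1 improves this bound by a power of $n$, places the supremum inside the expectation, and retains the MISE. Theorem 3 shows that the resulting pointwise and uniform constants cannot be improved.

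Cai, Low and Zhao [5] showed, for Besov classes in Gaussian white noise, that a globally rate-optimal estimate loses a logarithmic factor at a point when the global and local minimax rates differ. Theorem 2(a) is a version of that phenomenon with an exact constant. Its change of measure goes back to Lepski [11] and to Brown and Low [3]. Schmidt-Hieber [14] attained the optimal orders in all $L_p$ norms at once on Hölder balls, by truncating large wavelet coefficients. He asked when optimality for two losses can be combined, and whether there is a general way of combining it. Theorems 1 and 3 answer these questions at the level of constants, for the classes and losses treated here.

For the uniform norm alone, Korostelev and Nussbaum [10] found the exact constant on Hölder classes of densities. The use of many disjoint perturbations in (3.15) is taken from that line of work. On Sobolev classes in white noise, Tsybakov [17] found exact adaptive constants for pointwise and uniform error, and bounded the loss of efficiency due to adaptation. Butucea [4] treated pointwise adaptation for densities, and Klemelä and Tsybakov [9] treated general linear functionals. The multipliers (3.4) and the constant $A$ are the Hermite form of the optimal recovery calculation used in those papers. Comparing two linear estimates against a threshold is Lepski's idea [11]. The thresholding and the two regimes in Lemma 8 follow Donoho, Johnstone, Kerkyacharian and Picard [6].

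The contribution here is the joint region (1.1), with the compatibility criterion of Theorem 3(c), and the band (3.7) which attains it. The band rests on (3.11). On an ellipsoid, the bias can be of order $\psi$ only on a set of measure $O(N^{-d})$, and the large values of the random error are unlikely to fall in that set. When a feature of height $\Omega\psi$ cannot be told from a random peak, the estimate reproduces it up to height $v\psi$. The error is then $v\psi$ if the feature is spurious and $(\Omega-v)\psi$ if it is real. This accounts for the boundary $u+v=\Omega$.

The results have some limitations. The band requires knowledge of $w$ and $L$, and $\Gamma$ is given by a variational formula rather than in closed form. The exact $L_p$ constant in Theorem 3 is inherited from a nearly minimax preliminary estimate, which we do not construct. The explicit estimate described after Theorem 1 is claimed to have only the minimax order of MISE. Finally, losses with $p<2$ are not treated, and the ellipsoids are isotropic, so the exponents depend on $r/d$.

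## REFERENCES

[1] Belomestny, D., Comte, F. and Genon-Catalot, V. (2019). Sobolev-Hermite versus Sobolev nonparametric density estimation on $\mathbb R$. *Ann. Inst. Statist. Math.* **71** 29–62.

[2] Brenner Miguel, S. and Johannes, J. (2020). Data-driven aggregation in non-parametric density estimation on the real line. arXiv:2001.10910.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[4] Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5** 1–31.

[5] Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

[6] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

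[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[8] Greblicki, W. and Pawlak, M. (1984). Hermite series estimates of a probability density and its derivatives. *J. Multivariate Anal.* **15** 174–182.

[9] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[10] Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5** 1099–1118.

[11] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[12] Liebscher, E. (1990). Hermite series estimators for probability densities. *Metrika* **37** 321–343.

[13] Milne, W. E. (1931). On the maximum absolute value of the derivative of $e^{-x^2}P_n(x)$. *Trans. Amer. Math. Soc.* **33** 143–146.

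[14] Schmidt-Hieber, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

[15] Schwartz, S. C. (1967). Estimation of probability density by an orthogonal series. *Ann. Math. Statist.* **38** 1261–1265.

[16] Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions.* Princeton Univ. Press.

[17] Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[19] Walter, G. G. (1977). Properties of Hermite series estimation of probability density. *Ann. Statist.* **5** 1258–1264.
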